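\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,fullpage,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\ee}{\mathbf{e}}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Bin stretching with amortized migration on hierarchical machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider bin stretching on $m$ hierarchical machines. Jobs arrive one at a time, each job may run on a prefix of the machines, and the optimal makespan is known to be $1$. A deterministic algorithm has to keep every load at most $1+\eps$ at all times, and it may migrate jobs. If every migration must be paid for by the job that has just arrived, it is known that two machines require a migration factor of $\Theta(1/\eps)$.

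We ask how often the schedule has to be rebuilt, and how much migration is needed if unused budget may be saved. For every $m\geq 2$ and every $\eps\leq 2^{-c_0m^3}$, where $c_0$ is an absolute constant, the answer to both questions is $\Theta(m^2\log\frac1\eps)$. The upper bound holds for all $\eps>0$, with no restriction on the running time. For two machines, $k\geq1$ rearrangements suffice for $\eps=1/(3\cdot 2^k-1)$. This exponential improvement depends on knowing the optimal makespan: without it, two hierarchical machines require an amortized migration factor of $\Theta(1/\eps)$.
\end{abstract}

\section{Introduction}

We study semi-online makespan minimization on $m\geq2$ hierarchical machines of unit speed. Jobs arrive over a list. Job $j$ has a size $p_j>0$ and a grade of service (GoS) $g_j\in\{1,\ldots,m\}$, and it may run on any of the machines $1,\ldots,g_j$. The load of a machine is the sum of the sizes of its jobs, and the makespan is the largest load. In {\it bin stretching}, the optimal makespan of the complete input is known in advance, and it is scaled to $1$. An algorithm has competitive ratio $1+\eps$ if, after each job has been handled, no load exceeds $1+\eps$. All algorithms in this paper are deterministic.

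An algorithm has {\it migration factor} $M$ if the jobs that it moves upon the arrival of job $j$ have total size at most $M\cdot p_j$. Akaria and Epstein \cite{AE1} found the best competitive ratio for two hierarchical machines and every $M$. In particular, for $\eps<\frac14$, the ratio $1+\eps$ requires a migration factor of exactly $\frac1\eps-\frac32$. Their algorithms for $M<\frac52$ move jobs in at most one step of the execution. Their algorithm for larger $M$ may rebuild the entire schedule repeatedly. It does so as a precaution, since the job that eventually overloads a machine may be too small to pay for a repair.

This leads to the question studied here: how many times does the schedule have to be rebuilt, if the algorithm may wait until this is necessary? We call a step in which jobs are migrated a {\it rearrangement}. A related measure is obtained by letting the algorithm save unused budget. An algorithm has {\it amortized migration factor} $M$ if, at all times, the total size migrated so far is at most $M$ times the total size that has arrived. An algorithm with at most $k$ rearrangements has amortized migration factor at most $k$. We therefore prove upper bounds for the first measure and lower bounds for the second.

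Our main result is a bound of
$$\Theta\Big(m^2\log\frac1\eps\Big)$$
on both measures, with absolute constants, for every $m\geq 2$ and every $\eps\leq 2^{-c_0m^3}$. Specifically, $6m^2\ln(1+\frac1\eps)$ rearrangements suffice for every $\eps>0$ (Theorem \ref{t:upper}). In the stated range of $\eps$, moving only a part of the jobs at a time cannot save more than a constant factor (Theorem \ref{t:lower}). Thus, for any fixed $m\geq2$, the best competitive ratio is $1+2^{-\Theta(M)}$ as the amortized factor $M$ grows.

For two machines and an integer $M\geq1$, we obtain the ratio $1+\frac1{3\cdot2^M-1}$ (Theorem \ref{t:two}). For $M=1$ and $M=10$, this is $1+\frac15$ and $1+\frac1{3071}$, while the tight bounds without amortization are $1+\frac14$ and $1+\frac2{23}$ \cite{AE1}. Amortization alone does not explain the improvement. We show that if the optimal makespan is unknown, two hierarchical machines require an amortized factor of $\Theta(\frac1\eps)$ (Proposition \ref{p:online}). Like the approximation scheme of \cite{AE1}, our algorithms solve hard offline problems exactly, and we do not claim polynomial running times.

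Bin stretching was introduced by Azar and Regev \cite{AR}, and online hierarchical scheduling by Bar-Noy et al.\ \cite{BFN}. Without migration, the tight bound for bin stretching on two hierarchical machines is $\frac32$ \cite{PCL,AE1}. If the optimal makespan is unknown, no finite non-amortized migration factor gives a ratio below $\frac32$ on these machines \cite{AE2}. Models in which a bounded number of jobs may be moved when the input ends were studied for identical machines \cite{AH} and for two hierarchical machines \cite{CXDHJ}.

The migration factor is due to Sanders et al.\ \cite{SSS}, who obtained the ratio $1+\eps$ on identical machines with a factor that is exponential in $\frac1\eps$ and independent of $m$. Deppert et al.\ \cite{DFMV} recently showed that an exponential factor is necessary when $m$ is unbounded. Amortized migration was studied for identical machines with job departures \cite{SV} and for uniformly related machines \cite{Ma}. For fully dynamic bin packing, the tight amortized factor is $\Theta(\frac1\eps)$ \cite{GGKW}. We are not aware of earlier work on amortized migration for bin stretching on hierarchical machines.

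Our algorithm for $m$ machines chooses a schedule whose failure rules out a sizable fraction of the possible continuations of the input. This principle is familiar from the halving algorithm of online learning \cite{Li}. Here the continuations form a union of the polytopes of Pitman and Stanley \cite{PS}, and we use one of their volume formulas. The lower bound uses standard devices that also appear in \cite{DFMV}: integer sizes that force optimality, large jobs that leave prescribed room, and constraints written in the digits of the sizes. We combine them with the codes of Gallager \cite{Ga}, so that every forced change moves a constant fraction of the total size.

Section 2 contains notation. Sections 3 and 4 present the algorithms for two machines and for $m$ machines. Section 5 proves the lower bound, and Section 6 discusses related variants.

\section{Preliminaries}

We write $[m]=\{1,\ldots,m\}$, and $\ee_g$ denotes the $g$th unit vector. Inequalities between vectors are coordinatewise, and $\log$ has base $2$.

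A set of jobs is {\it feasible} if it has a schedule of makespan at most $1$. Every prefix of an input is feasible. Conversely, every feasible set can be completed to an input, by adding jobs of GoS $1$ until the optimal makespan reaches $1$. These jobs can be arbitrarily small, so in the model of \cite{AE1} it makes no difference whether loads are bounded at all times or only at the end. For the amortized model, we return to this point in Section 6.

In Sections 3 and 4, a schedule is {\it valid} if its makespan is at most $1+\eps$. The {\it slack} of a machine is $1+\eps$ minus its load, and a job {\it fits} on a machine if its size does not exceed the slack. We divide the execution of an algorithm into {\it phases}. A phase ends with a job for which the rearranging step of the algorithm is applied, and the next phase starts after that job. Jobs that follow the last rearrangement belong to no phase.

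\section{The case $\boldsymbol{m=2}$}

The following algorithm rebuilds the schedule in the same way as Algorithm $A$ of \cite{AE1}, but only when the new job cannot be placed.

\medskip\noindent\textbf{Algorithm \textit{L}}

\noindent For each arriving job $j$, apply the first applicable step.
\begin{enumerate}
\item If $g_j=2$ and $j$ fits on machine $2$, assign it there.
\item If $j$ fits on machine $1$, assign it there.
\item Among all jobs of GoS $2$ that have arrived, find a subset of the largest total size that is at most $1$. Assign it to machine $2$, and assign all other jobs to machine $1$.
\end{enumerate}

After step 3, the load of machine $1$ is no larger than its load in any schedule of makespan at most $1$. Hence the schedule is always valid. Let $G_t$ be the total slack of the two machines after phase $t$, where $G_0=2+2\eps$. The total size never exceeds $2$, so $G_t\geq2\eps$. Let $r_t$ be the slack of machine $2$ just before the last job of phase $t$.

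\begin{lemma}\label{l:two}
Phase $t$ contains a job $j$ of GoS $2$ with $p_j>r_t>G_t$. In particular, $G_{t-1}>2G_t$.
\end{lemma}
\begin{proof}
The last job of the phase does not fit on machine $1$, which gives $G_t<r_t$.

Assume that all jobs of GoS $2$ in the phase are assigned in step 1. Let $\ell$ be the load of machine $1$ at the start of the phase, and let $x$ be the total size of the jobs of GoS $1$ in the phase, which include its last job. Then $\ell+x>1+\eps$. However, an optimal schedule has older jobs of total size at least $\ell$ on machine $1$, so $\ell+x\leq1$, a contradiction.

Thus some job $j$ of GoS $2$ does not fit on machine $2$. The slack of this machine does not increase before the rearrangement, so $p_j>r_t$. Finally, $G_{t-1}\geq G_t+p_j>2G_t$.
\end{proof}

\begin{theorem}\label{t:two}
Let $k\geq1$ be an integer, and let $\eps=\frac1{3\cdot2^k-1}$. Algorithm $L$ has competitive ratio at most $1+\eps$, and it performs at most $k$ rearrangements.
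\end{theorem}
\begin{proof}
Assume that there are at least $k+1$ phases. By Lemma \ref{l:two} and $G_{k+1}\geq2\eps$, we have $G_2\geq2^k\eps$ and $G_1>2^{k+1}\eps$. The first phase contains a job of GoS $2$ with size in $(G_1,1]$, so the load of machine $2$ after this phase exceeds $G_1$. Hence $G_2<r_2<1+\eps-G_1$. We get $3\cdot2^k\eps<1+\eps$, contradicting the choice of $\eps$.
\end{proof}

\section{The case of $\boldsymbol{m}$ machines}

With more machines, the total slack no longer measures progress, since the first machines may be almost full while the others are empty. We replace it by a volume.

\subsection{An algorithm}

For $v\in\mathbb R^m_{\geq0}$, let
$$\Delta(v)=\{s\in\mathbb R^m_{\geq0}:\ s_1+\cdots+s_g\leq v_1+\cdots+v_g\ \text{ for all } g\in[m]\}.$$
If $v$ is the slack vector of a schedule, then $s\in\Delta(v)$ means that the schedule has room for $s_g$ units of divisible work of GoS $g$, simultaneously for all $g$. For a feasible set $I$, let $F(I)$ be the union of $\Delta(v)$ over the slack vectors $v$ of all valid schedules of $I$, and let $\Phi(I)=\vol F(I)$. An optimal schedule has slack at least $\eps$ on every machine. With $\omega=\vol\Delta(1,\ldots,1)>0$, we therefore have
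\begin{equation}\label{e:range}
\Phi(\emptyset)=(1+\eps)^m\omega \qquad\text{and}\qquad \Phi(I)\geq\eps^m\omega .
\end{equation}
By continuity, for each $g$ we can fix $\tau_g(I)>0$ such that
$$\vol\{s\in F(I): s_g\leq\tau_g(I)\}=\frac{\Phi(I)}{6m}.$$
A valid schedule of $I$ with slack vector $v$ is {\it good} if $\max_{i\leq g}v_i>\tau_g(I)$ for every $g\in[m]$.

\medskip\noindent\textbf{Algorithm \textit{V}}

\noindent Let $v=(1+\eps,\ldots,1+\eps)$. For each arriving job $j$, act as follows.
\begin{enumerate}
\item Let $i$ be the smallest index in $[g_j]$ that maximizes $v_i$.
\item If $j$ fits on machine $i$, assign it there, and leave $v$ unchanged.
\item Otherwise, switch to a good schedule of all jobs that have arrived (including $j$), and let $v$ be its slack vector.
\end{enumerate}

\subsection{Analysis}

We have to show that good schedules exist. The difficulty is that $F(I)$ describes divisible work, while a good schedule needs its slack to be concentrated on single machines. The next lemma connects the two, and loses only a constant factor. We use the following formula \cite[Eq.~(7)]{PS}, which holds for $a\geq0$ and $d\geq1$:
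\begin{equation}\label{e:PS}
A_d(a):=\vol\{z\in\mathbb R^d:\ 0\leq z_1\leq\cdots\leq z_d,\ \ z_i\leq a+i-1\text{ for all }i\}=\frac{a(a+d)^{d-1}}{d!}.
\end{equation}

\begin{lemma}\label{l:flat}
Let $g\in[m]$ and $\tau>0$. Let $F$ be a finite union of sets $\Delta(v)$, where each of the vectors $v$ satisfies $v_1,\ldots,v_g\leq\tau$. Then $\vol\{s\in F:s_g\leq\tau\}\geq\frac1{2e}\vol F$.
\end{lemma}
\begin{proof}
By scaling, assume that $\tau=1$. The set $F$ is closed under decreasing a coordinate towards zero, so the volume of its section at $s_g=t$ is non-increasing in $t\geq 0$. It is therefore sufficient to show that $s_g\leq2$ holds on at least a $\frac1e$ fraction of $F$.

We use the coordinates $\sigma_i=s_1+\cdots+s_i$, which preserve volume, and we let $\sigma_0=0$. For a point of $F$, let $\ell$ be the largest index in $\{0,\ldots,g-1\}$ with $\sigma_g-\sigma_\ell\leq g-\ell$. It exists since $\sigma_g\leq g$. Partition $F$ according to $\ell$. Within one part, fix all coordinates except for the $d=g-1-\ell$ coordinates $\sigma_{\ell+1},\ldots,\sigma_{g-1}$. By Fubini's theorem, it is sufficient to prove the bound for each non-empty section obtained in this way. If $d\leq1$, then $s_g\leq\sigma_g-\sigma_\ell\leq2$ on the entire section, so assume that $d\geq2$.

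We claim that the section consists of exactly the points with
\begin{equation}\label{e:section}
\sigma_\ell\leq\sigma_{\ell+1}\leq\cdots\leq\sigma_{g-1}\qquad\text{and}\qquad\sigma_i<\sigma_g-(g-i)\ \text{ for }\ell<i<g.
\end{equation}
These conditions are necessary by the definition of $\ell$. For the converse, take $v$ such that $\Delta(v)$ contains a point of the section. Since $v_1,\ldots,v_g\leq1$, for $i<g$ we have
$$\sigma_g-(g-i)\leq v_1+\cdots+v_g-(g-i)\leq v_1+\cdots+v_i.$$
Hence every point satisfying (\ref{e:section}) lies in the same set $\Delta(v)$, and it has the same index $\ell$. This proves the claim.

Let $z_i=\sigma_{\ell+i}-\sigma_\ell$ and $a=\sigma_g-\sigma_\ell-d$. Then (\ref{e:section}) states that $0\leq z_1\leq\cdots\leq z_d$ and $z_i<a+i-1$. Here $0<a\leq1$, and the section has volume $A_d(a)$. Since $s_g=a+d-z_d$, the condition $s_g\leq2$ means that $z_d\in[a+d-2,a+d-1)$. For such $z_d$ the constraint $z_{d-1}\leq z_d$ is redundant, so this part of the section has volume $A_{d-1}(a)$. By (\ref{e:PS}),
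$$\frac{A_{d-1}(a)}{A_d(a)}=\frac d{a+d-1}\Big(1-\frac1{a+d}\Big)^{d-1}\geq\Big(1-\frac1d\Big)^{d-1}\geq\frac1e,$$
as required.
\end{proof}

\begin{lemma}\label{l:good}
Every feasible set $I$ has a good schedule.
\end{lemma}
\begin{proof}
Let $F_g$ be the union of $\Delta(v)$ over the valid schedules of $I$ with $\max_{i\leq g}v_i\leq\tau_g(I)$. By Lemma \ref{l:flat},
$$\vol F_g\leq2e\cdot\frac{\Phi(I)}{6m}<\frac{\Phi(I)}m.$$
Thus $F_1,\ldots,F_m$ do not cover $F(I)$. A valid schedule whose set $\Delta(v)$ contains an uncovered point is good.
\end{proof}

In particular, the empty schedule is good, so every phase starts with a good schedule.

\begin{lemma}\label{l:drop}
If $I$ and $I'$ are the sets of jobs before and after a phase, then $\Phi(I')\leq(1-\frac1{6m})\Phi(I)$.
\end{lemma}
\begin{proof}
Let $v$ be the vector used in the phase, and let $i$ be the machine on which the last job does not fit. The jobs of the phase for which step 1 selects $i$ have total size above $v_i$. Let $g$ be their largest GoS, and let $\tau=\tau_g(I)$. By step 1, $v_i=\max_{i'\leq g}v_{i'}>\tau$. Thus the jobs of $I'\setminus I$ with GoS at most $g$ have total size above $\tau$.

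Deleting $I'\setminus I$ from any valid schedule of $I'$ decreases no slack, and it increases the total slack of machines $1,\ldots,g$ by at least $\tau$. Therefore
$$F(I')+\tau\ee_g\subseteq\{s\in F(I):s_g\geq\tau\}.$$
The set on the right has volume $(1-\frac1{6m})\Phi(I)$.
\end{proof}

\begin{theorem}\label{t:upper}
For every $m$ and every $\eps>0$, Algorithm $V$ has competitive ratio at most $1+\eps$, and it performs at most $6m^2\ln(1+\frac1\eps)$ rearrangements.
\end{theorem}
\begin{proof}
The algorithm is well-defined by Lemma \ref{l:good}, and its schedule is always valid. If there are $k$ phases, then (\ref{e:range}) and Lemma \ref{l:drop} give $\eps^m\leq e^{-k/(6m)}(1+\eps)^m$.
\end{proof}

\section{A lower bound on the amortized migration factor}

\begin{theorem}\label{t:lower}
There are absolute constants $c_0,c>0$ such that for every $m\geq2$ and every $0<\eps\leq2^{-c_0m^3}$, any algorithm with competitive ratio $1+\eps$ on $m$ hierarchical machines has amortized migration factor at least $c\,m^2\log\frac1\eps$.
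\end{theorem}

In this section we scale the input so that all sizes are integers, and the known makespan is an integer $C$ with $\eps C<1$. A schedule is {\it admissible} if its makespan is at most $C$, and slack is now measured with respect to $C$. Since $(1+\eps)C<C+1$, the algorithm must keep an admissible schedule, as long as one exists.

The input has two parts. The first part is a set of jobs whose admissible schedules have prescribed slack vectors, such that passing from one slack vector to another is expensive. The second part repeatedly rules out the slack vector chosen by the algorithm.

\subsection{The first part of the input}

We start by simulating binary variables with jobs.

\begin{lemma}\label{l:jobs}
Let $\chi,W$ be positive integers, and let $Y$ be a finite set of binary variables. Each $y\in Y$ has a support $S_y\subseteq[m]$ with $|S_y|\geq2$, a color in $[\chi]$, and a vector $f_y\in\mathbb Z^m$ that has sum zero and vanishes outside $S_y$. Variables of the same color have disjoint supports. Let $f_0\in\mathbb Z^m$, and assume that all entries of these vectors have absolute value at most $W$. For $\beta\in\{0,1\}^Y$, let $v(\beta)=f_0+\sum_y\beta_yf_y$.

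There are an integer $C$ with $\log C=O(\chi+m^2\log(2\chi)+\log W)$ and a set of jobs with integer sizes, with the following properties.
\begin{enumerate}
\item[(a)] Every admissible schedule determines an assignment $\beta$, and its slack vector is $v(\beta)$.
\item[(b)] Every $\beta$ with $v(\beta)\geq0$ is determined by some admissible schedule.
\item[(c)] If the assignments of two admissible schedules differ in $d$ variables, then the schedules differ on jobs of total size at least $dC/(7\chi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
A {\it type} is an ordered pair of distinct machines. Number the types $0,\ldots,m(m-1)-1$. Consider a variable $y$ with $S_y=\{i_1,\ldots,i_k\}$, where $i_{k+1}=i_1$. For each $l\in[k]$, create a {\it marked} job and a {\it plain} job of type $(i_l,i_{l+1})$, both of GoS $m$. For each of these jobs $j$, let $a_j=(2\chi+1)^\theta$, where $\theta$ is the number of its type. For the plain job let $b_j=w_j=0$, and for the marked job let
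$$b_j=3^{\text{color}(y)},\qquad w_j=mW+f_y(i_1)+\cdots+f_y(i_l)\geq0.$$
Let $K=1+W+\sum_j(a_j+b_j+w_j)$, and define
$$p_j=K^3+a_jK^2+b_jK+w_j,\qquad C=7\chi K^3.$$
Each machine lies in at most $\chi$ supports, so there are at most $2m\chi$ jobs, and the bound on $\log C$ follows.

The {\it standard placement} for $\beta$ is defined as follows. If $\beta_y=0$, the marked job of type $(i_l,i_{l+1})$ is on machine $i_l$, and the plain job is on machine $i_{l+1}$. If $\beta_y=1$, they are exchanged. In both cases, machine $i_l$ receives jobs of the same two types, exactly one of which is marked. Changing $\beta_y$ from $0$ to $1$ decreases the value $w_j$ of this marked job by $f_y(i_l)$, where for $l=1$ we use the fact that $f_y$ has sum zero. Let $L_i$ be the load of machine $i$ for $\beta=0$. Its load for $\beta$ is then $L_i-\sum_y\beta_yf_y(i)$.

For each $i\in[m]$, add a {\it large} job of GoS $i$ and size $C-L_i-f_0(i)$. Placing it on machine $i$ leaves slack $v_i(\beta)$. We have $L_i+f_0(i)<(2\chi+1)K^3<\frac C2$, so no two large jobs share a machine in an admissible schedule. By induction on $i$, the large job of GoS $i$ must be on machine $i$.

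Consider an admissible schedule. For machine $i$, take the sums of $1$, $a_j$, $b_j$, and $w_j$ over its marked and plain jobs. Let $d_i^0,d_i^1,d_i^2,d_i^3$ be these sums minus their values in the standard placement for $\beta=0$. Admissibility means that
$$d_i^0K^3+d_i^1K^2+d_i^2K+(d_i^3-f_0(i))\leq0,$$
where $d_i^1$, $d_i^2$, and $d_i^3-f_0(i)$ have absolute values at most $K-1$. Hence $d_i^0\leq0$ for all $i$. Since $\sum_id_i^0=0$, all these values are zero. The same argument now gives $d_i^1=0$, and then $d_i^2=0$, for all $i$.

There are at most $2\chi$ jobs of each type. Reading $d_i^1=0$ in base $2\chi+1$, we find that each machine has as many jobs of each type as in a standard placement. In particular, a job of type $(i,i')$ is on machine $i$ or on machine $i'$. A machine therefore has at most two marked jobs of any color. Reading $d_i^2=0$ in base $3$, we find that each machine of $S_y$ has exactly one marked job of $y$.

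Thus, if the marked job of type $(i_l,i_{l+1})$ is on machine $i_{l+1}$, then the next marked job along the cycle is also on its second machine, and so on. The marked jobs of $y$ are therefore placed in one of the two standard ways, and this defines $\beta_y$. Plain jobs have $w_j=0$, so the slack vector is $v(\beta)$, which proves (a). The standard placements prove (b). Every marked job has size at least $K^3=C/(7\chi)$, which proves (c).
\end{proof}

Next, we make every change of the variables expensive. We use the following theorem of Gallager \cite[Chapter 2]{Ga}. There is a constant $\delta>0$ such that for every sufficiently large $N$ divisible by $6$, there is a binary $\frac N2\times N$ matrix with six ones in each row and three ones in each column, for which every non-zero vector in the kernel over $GF(2)$ has at least $\delta N$ ones.

A {\it system of order $n$} consists of the following.
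\begin{itemize}
\item A set $D$ of at most $mn$ binary variables.
\item A family $\mathcal E$ of non-empty subsets of $D$, each of size at most $n$, such that every variable belongs to at most two of them. A {\it label} is an assignment $\lambda\in\{0,1\}^D$ with exactly one variable equal to $1$ in each set of $\mathcal E$.
\item A map $v(\lambda)=f_0+\sum_{y\in D}\lambda_yf_y$ with $v(\lambda)\geq0$ for every label. The vectors lie in $\mathbb Z^m$, and their entries have absolute value at most $8^n$. For $y\in D$, the vector $f_y$ has sum zero and at most three non-zero entries. Each coordinate is non-zero in at most $n$ of these vectors $f_y$.
\end{itemize}

\begin{lemma}\label{l:code}
There are absolute constants $n_0,c_1,c_2>0$ such that for every system of order $n\geq\max\{n_0,m^3\}$, there are an integer $C\leq2^{c_1n}$ and a set $J$ of jobs with integer sizes, with the following properties. Every admissible schedule of $J$ has a label $\lambda$, and its slack vector is $v(\lambda)$. Every label belongs to some admissible schedule. Admissible schedules with different labels differ on jobs of total size at least $c_2mC$.
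\end{lemma}
\begin{proof}
Take Gallager's matrix for $N=6mn$, with one variable for each column. Its kernel has dimension at least $3mn\geq|D|$. We can therefore identify $D$ with a set of columns such that every assignment to $D$ extends to a vector of the kernel. For every row, whose variables are $y_1,\ldots,y_6$, introduce three new binary variables $z_1,z_2,z_3$ and the integer equation
$$y_1+\cdots+y_6-2(z_1+z_2+z_3)=0.$$
For every $S\in\mathcal E$, introduce the equation $\sum_{y\in S}y-1=0$. Every solution of these equations restricts to a label, and every label extends to a solution. Solutions with different labels differ in at least $6\delta mn$ variables. Let $f_y=0$ for the variables outside $D$.

The {\it length} of an equation is the number of its variables. The length is at most $n$, and it bounds the absolute value of the left-hand side. The total length is at most $27mn+2mn$. Distribute the equations among the $\lfloor\frac m2\rfloor\geq\frac m3$ machine pairs $\{2i-1,2i\}$, always choosing a pair of the smallest current total length. Each pair receives a total length of at most $87n+n=88n$.

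Let $E_1,E_2,\ldots$ be the left-hand sides of the equations of pair $i$, and let $d_1,d_2,\ldots$ be their lengths. Define
$$H_i=\sum_lE_l\prod_{l'<l}(d_{l'}+1).$$
If $E_l$ is the first non-zero term, then it is not divisible by $d_l+1$, so $H_i\neq0$. Thus $H_i=0$ holds exactly when all equations of the pair hold. Each product is at most $2^{88n}$.

Let $U=1+(mn+1)8^n$, which exceeds $|v_i(\beta)|$ for every $i$ and every assignment $\beta$. Define
$$v'(\beta)=v(\beta)+U\sum_iH_i(\beta)\,(\ee_{2i-1}-\ee_{2i}).$$
Then $v'(\beta)\geq0$ holds exactly when $\beta$ is a solution, and in this case $v'(\beta)=v(\beta)$. The map $v'$ is affine, its coefficients have absolute value $2^{O(n)}$, and the vector of each variable has sum zero.

Let $S_y$ consist of the non-zero coordinates of $f_y$, together with the machine pairs of the equations that contain $y$. Every variable appears in at least one and at most five equations, so $2\leq|S_y|\leq13$. Each machine lies in at most $89n$ supports. Hence a greedy coloring with $\chi=13\cdot89n$ colors gives distinct colors to variables whose supports intersect. Apply Lemma \ref{l:jobs} to $v'$. Since $m^2\leq n^{2/3}$, we get $\log C=O(n)$. Schedules with different labels differ on a total size of at least $6\delta mnC/(7\chi)=\Omega(mC)$.
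\end{proof}

Let $n=\lfloor\frac1{2c_1}\log\frac1\eps\rfloor$. If $c_0$ is sufficiently large, then $n\geq\max\{n_0,m^3\}$, and any integer $C$ provided by Lemma \ref{l:code} satisfies $\eps C<1$. The input starts with the set $J$ for a system of order $n$ that is specified below. At any later time, the label of a schedule is the label of its restriction to $J$.

In the next two subsections we force the algorithm to change its label at least $m^2n/200$ times, while an admissible schedule always exists. Each change migrates a total size of at least $c_2mC$, and the total size of the input is at most $mC$. The amortized migration factor is therefore at least $c_2m^2n/200$, which proves Theorem \ref{t:lower}.

\subsection{The case $\boldsymbol{m=2}$}

Use the system with $D=[n]$, $\mathcal E=\emptyset$, and
$$v(\lambda)=\sum_{t=1}^n3^{n-t}\,(1-\lambda_t,\ 1+\lambda_t).$$
There are $n$ rounds. Let $\lambda$ be the label of the algorithm before round $t$. If $\lambda_t=0$, present one job of size $2\cdot3^{n-t}$ and GoS $2$, and let $\lambda_t^*=1$. If $\lambda_t=1$, present two jobs of size $3^{n-t}$, one of each GoS, and let $\lambda^*_t=0$.

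We claim that after round $t$, the labels of admissible schedules are exactly those that agree with $\lambda^*$ on $[t]$, and that the slack vector is the sum of the terms of $v(\lambda)$ with indices above $t$. Assume that this holds for $t-1$. The terms with indices above $t$ contribute at most $3^{n-t}-1$ to each machine. Thus the single job fits only on machine $2$, and it fits exactly when $\lambda_t=1$. The two jobs can be placed exactly when $\lambda_t=0$, and then each machine must receive one of them. In both cases they use up the term with index $t$, which proves the claim.

It follows that the label changes in every round, and $n\geq m^2n/200$.

\subsection{The case $\boldsymbol{m\geq3}$}

Let $h=\lfloor\frac m3\rfloor$, $r=\lfloor\frac n{2h}\rfloor$, and $R=2^r$. Since $n\geq27h^3$, we have $r\geq4h$. Let $Q$ be the set of vectors $q\in\mathbb Z^{2h}$ of the form
\begin{equation}\label{e:Q}
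(q_{2i-1},q_{2i})=(\pi_iR+\xi_i,\ \pi_iR+R-1-\xi_i)\qquad(i\in[h]),
\end{equation}
where $(\pi_1,\ldots,\pi_h)$ is a permutation of $0,\ldots,h-1$, and $\xi_i\in\{0,\ldots,R-1\}$. All vectors of $Q$ have the same sum, so no two of them are comparable.

We first consider a game. Its position is a vector $x\in\mathbb Z^{2h}$, initially zero. In each move, a player shows a vector $q\in Q$ with $q\geq x$, and an adversary replaces $x$ by a vector $x'\geq x$. The move is a {\it hit} if $q\not\geq x'$. The adversary will run a binary search on all unsettled pairs of coordinates, while using up only one of these pairs. This is the source of the quadratic dependence on $m$.

\begin{lemma}\label{l:game}
The adversary has a finite strategy with at least $rh(h+1)/2$ hits, such that some $q\in Q$ satisfies $q\geq x$ at all times, and the final position belongs to $Q$.
\end{lemma}
\begin{proof}
There are stages $k=0,\ldots,h-1$, and one index $i\in[h]$ is {\it settled} in each stage. For the index settled in stage $k$, the pair $(x_{2i-1},x_{2i})$ has the form (\ref{e:Q}) with $\pi_i=k$, and it never changes again.

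During stage $k$, every unsettled index is either {\it active} or {\it dismissed}. An active index has an interval of integers $[l_i,u_i]$, and its pair is $(kR+l_i,\ kR+R-1-u_i)$. The pair of a dismissed index is $((k+1)R,(k+1)R)$. At the start of the stage, all unsettled indices are active with the interval $[0,R-1]$, which agrees with their pairs at the end of the previous stage.

At least one index $i$ will be active throughout the stage. A vector $q\geq x$ is obtained by keeping the settled pairs, taking $\pi_i=k$ and $\xi_i=l_i$, and giving the values above $k$ to the remaining indices.

Suppose that the player shows $q\geq x$. All $h-k$ unsettled indices have $\pi_i\geq k$, so one of them has $\pi_i=k$. This index $i$ is active, and $\xi_i\in[l_i,u_i]$. If $l_i<u_i$, the adversary replaces the interval by its half that does not contain $\xi_i$, and this is a hit. If $l_i=u_i$ and another index is active, then $i$ is dismissed. Otherwise, $i$ is settled and the stage ends.

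Each of the $h-k$ intervals is halved $r$ times in stage $k$. Summing over the stages gives the bound. At the end all indices are settled, so $x\in Q$.
\end{proof}

A job may use the slack of any machine up to its GoS, so we separate the coordinates of the game by giving them different scales. This takes $\Theta(hr)$ bits, and within the same order of bits we can play the game $h$ times. Let $\rho=4hR$ and $Z=\rho^{3h}$. A label will be a sequence $(q^1,\ldots,q^h)\in Q^h$, and its slack vector is
$$v_g=\sum_{t=1}^hq_g^t\,\rho^{g+h-t}\quad(g\in[2h]),\qquad v_{2h+i}=Z-v_{2i-1}-v_{2i}\quad(i\in[h]),$$
with $v_g=0$ for $g>3h$. Whenever all values $q_g^t$ lie in $[0,hR)$, we have $0\leq v_g\leq\frac Z2$ for $g\leq2h$, and therefore $v\in[0,Z]^m$.

We verify that this is a system of order $n$. For each $t$ and $i$, use $r$ variables for the bits of $\xi_i^t$, and $h$ indicator variables for the value of $\pi_i^t$. For each $t$, the indicators form an $h\times h$ matrix, and its rows and columns are the sets of $\mathcal E$. The map $v$ is affine in these variables. A variable with index $i$ affects only the coordinates $2i-1$, $2i$, and $2h+i$, and it preserves their sum. There are $h(r+h)\leq2hr\leq n$ variables with index $i$. Finally, $\rho\leq R^2$ gives $Z\leq2^{6hr}\leq8^n$. Assignments with at most one non-zero variable give $v\in[0,Z]^m$, so all coefficients have absolute value at most $8^n$.

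After presenting $J$, we play $h$ games in turn, using the strategy of Lemma \ref{l:game}. Let $x^t$ be the position of game $t$, which is zero before this game and stays fixed after it. In game $t$, the player shows the component $q^t$ of the current label of the algorithm. After each move, we present jobs of size $1$, so that the number of such jobs of GoS $g$ becomes
$$s_g=\sum_{t=1}^hx_g^t\,\rho^{g+h-t}\qquad(g\in[2h]).$$
The next lemma shows that the moves of the player are legal, and that an admissible schedule always exists.

\begin{lemma}\label{l:embed}
During game $t$, a label belongs to an admissible schedule of the current jobs if and only if $q^{t'}=x^{t'}$ for all $t'<t$, and $q^t\geq x^t$.
\end{lemma}
\begin{proof}
If the conditions hold, then $v_g\geq s_g$ for all $g\in[2h]$, and the unit jobs of GoS $g$ can be placed on machine $g$.

We prove the converse by induction on $t$. For $t'<t$, restrict the schedule to the jobs presented by the end of game $t'$. This gives $q^{t'}\geq x^{t'}$. Both vectors belong to $Q$, so they are equal.

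Assume that $q_g^t<x_g^t$ for some $g$, and expand $\sum_{g'\leq g}(s_{g'}-v_{g'})$. The terms of earlier games cancel. The term of $(g,t)$ is at least $\rho^{g+h-t}$. Every other term belongs to a pair $(g-a,t+b)$ with $a,b\geq0$ and $a+b>0$, and it is at least $-hR\,\rho^{g+h-t-a-b}$. Hence
$$\sum_{g'\leq g}(s_{g'}-v_{g'})\ \geq\ \rho^{g+h-t}\Big(1-hR\big((1-\tfrac1\rho)^{-2}-1\big)\Big)\ >\ 0,$$
where we used $(1-\frac1\rho)^{-2}-1<\frac4\rho$ for $\rho\geq4$. Thus the unit jobs of GoS at most $g$ do not fit on the first $g$ machines, a contradiction.
\end{proof}

By Lemma \ref{l:embed}, every hit forces a change of the label before the next move. Using $r\geq\frac n{4h}$ and $h\geq\frac m5$, the number of changes is at least
$$h\cdot\frac{rh(h+1)}2\ \geq\ \frac{h^2n}8\ \geq\ \frac{m^2n}{200}.$$
This completes the proof of Theorem \ref{t:lower}.

\section{Comments}

The quadratic dependence on $m$ is caused by the hierarchy. On identical machines, an algorithm can switch to an optimal schedule whenever the new job fits on no machine. Such a job takes more than a $\frac1m$ fraction of the total slack, which starts at $m(1+\eps)$ and never drops below $m\eps$. Hence $m\ln(1+\frac1\eps)$ rearrangements suffice.

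We required the loads to be bounded after every job. For $m\geq3$, Theorem \ref{t:lower} remains true (with a smaller constant $c$) if only the final schedule is judged. Present one job of size $C$ and GoS $m$, followed by the construction for $m-1$ machines. Every prefix then has optimal makespan exactly $C$, and it may be the complete input.

For $m=2$, the lower bound does need this requirement. Without it, an algorithm could overload the machines until the optimal makespan of the prefix reaches $1$, and then apply step 3 of Algorithm $L$ once. One machine then has load exactly $1$, and all remaining jobs can be assigned to the other.

\subsection{A related variant}

We finally consider the online problem, in which the optimal makespan is unknown, and the schedule of every prefix is compared with the optimal schedule of that prefix.

\begin{proposition}\label{p:online}
For two hierarchical machines and an unknown optimal makespan, the amortized migration factor required for competitive ratio $1+\eps$ is $\Theta(\frac1\eps)$, as $\eps$ tends to zero.
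\end{proposition}
\begin{proof}
The upper bound is the standard periodic rebuilding (see \cite{GGKW} for bin packing). Let $P$ be the total size at the last rebuilding, initially zero. Switch to an optimal schedule when the total size exceeds $(1+\frac\eps2)P$, and otherwise assign the new job to machine $1$. The optimal makespan is at least $\frac P2$, so the ratio is at most $1+\eps$. Summing a geometric series gives an amortized factor of at most $1+\frac2\eps$.

For the lower bound, let $b\geq3$ be the largest odd integer with $3b^2\eps<1$. Present $b-1$ jobs of size $b+2$ and $3b$ jobs of size $b$, all of GoS $2$. Their total size is $2y_0-1$, where $y_0=2b^2+\frac{b-1}2$. For $y=y_0,\ldots,3b^2$, present a job of GoS $1$ that brings the total size to $2y$.

Let $i_y\in\{0,\ldots,b-1\}$ satisfy $2i_y\equiv y\pmod b$. Then $y-i_y(b+2)$ is a multiple of $b$ in $[0,3b^2]$, so the optimal makespan is $y$. Since $\eps y<1$, both loads of the algorithm equal $y$, and machine $2$ has exactly $i_y$ jobs of size $b+2$.

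From $2(i_{y+1}-i_y)\equiv1\pmod b$ we get $|i_{y+1}-i_y|\geq\frac{b-1}2$. Thus each of the last $3b^2-y_0\geq\frac{b^2}2$ steps migrates a total size of at least $\frac{(b-1)(b+2)}2\geq\frac{b^2}2$. The total size of the input is $6b^2$, so the amortized factor is at least $\frac{b^2}{24}=\Omega(\frac1\eps)$.
\end{proof}

\end{document}
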